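\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{Group Heterogeneity Generically Identifies an Index Changes-in-Changes Model with Any Number of Individual Unobservables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Changes-in-changes (CIC) allows one individual unobservable per outcome. We show that heterogeneity across many groups can lift this restriction. Let a scalar outcome be an increasing function of a linear index in $d\geq2$ light-tailed individual unobservables. The coefficients are unknown functions of an independent scalar unobservable that ranks the groups. The distributions of the unobservables are stable over time but may differ between the treated and the controls. Under an asymmetry condition on the individual unobservables and a richness condition on the coefficients, we derive the sharp identified set for the counterfactual from two repeated cross-sections. Generically, both conditions hold, the set is a point, and $12d+10$ individuals per group suffice. If the treated outcome has the same form, the distribution of individual treatment effects is then identified without individual rank invariance. The increasing function may be unknown if the individual unobservables follow Gaussian location mixtures and the coefficients lie on no analytic hypersurface. The key step is a Cram\'er--Wold theorem with unobserved projection directions.

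\medskip
\noindent\textbf{Keywords:} Changes-in-changes, multivariate unobservables, group heterogeneity, tomography.\\
\noindent\textbf{JEL Codes:} C14, C21, C23, C38
\end{abstract}

\section{Introduction}

Individuals differ in more than one way, and markets and tests seldom reward their traits in fixed proportions. The CIC model of \citet{ai} nevertheless has a single individual unobservable, in which the outcome is increasing. This restriction is hard to remove. With several unobservables, any transformation that preserves their distribution among the controls can be inserted into the post-treatment production function. The data do not change, but the counterfactual for the treated generally does. Known remedies use as many outcomes as unobservables \citep{tgr}, follow individuals over time \citep{ishimaru}, or assume additive independent components \citep{bs}. \citet{cf} add a second unobservable that is common to the members of a group. They point to fully multivariate unobservables as the difficult case that this device avoids.

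This paper shows that their group-level unobservable resolves the difficult case in an index model. If groups reward traits differently, the outcome distribution in each group is a one-dimensional projection of the joint distribution of traits. Many groups then amount to a tomographic scan of that distribution. The obstacle is that the directions, their lengths and possibly the scale on which outcomes are recorded are all unobserved.

We prove that they can be recovered together with the distribution, provided that the distribution is asymmetric enough and the directions are varied enough (Theorem \ref{t1}). Under these conditions we obtain the sharp identified set for the CIC counterfactual (Theorem \ref{t2}). Generically, the conditions hold and the set is a point (Theorem \ref{t3}). If the treated outcome has the same index form, the joint distribution of the potential outcomes is then identified too. Finally, for generic distributions, $12d+10$ individuals per group are enough when there are $d$ traits (Theorem \ref{t5}). To our knowledge, these are the first CIC identification results for a scalar outcome and repeated cross-sections that allow any number of dependent, nonparametrically distributed individual unobservables. Sections \ref{s.cic} and \ref{s.tomo} discuss related work.

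These results have a price. The index structure is a real restriction, so our model does not contain that of \citet{cf}. We keep their assumptions that the group unobservable is scalar, ranks the groups and is independent of individual traits. An unknown outcome scale requires smooth trait distributions and a stronger richness condition. We prove consistency of an estimator but no rate of convergence.

\subsection{The Model}

There are two periods, $t=0,1$, and two arms, $k\in\{I,N\}$, each with many groups. Groups in arm $I$ are treated in period 1, and groups in arm $N$ are never treated. We call a pair $(k,t)$ a cell. Individual $i$ of group $g$ has potential outcomes $Y^N_{igt}$ and $Y^I_{igt}$. We observe $Y^I_{igt}$ in cell $(I,1)$ and $Y^N_{igt}$ elsewhere. The untreated outcome is
\begin{equation}\label{model}
Y^N_{igt}=h_t(U_{igt},V_{gt}),\qquad h_t(u,v)=H_t\big(\alpha_t(v)+\beta_t(v)^\top u\big),
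\end{equation}
where $U_{igt}\in\R^d$, $d\geq2$, and $V_{gt}\in[0,1]$ are unobserved. We call $H_t$ the link and $\lambda_t=(\alpha_t,\beta_t)$ the loadings. The loadings are unknown functions. The coordinates of $U$ can be arbitrary functions of deeper traits, so \eqref{model} covers every production function that has finite rank after a monotone transformation.

For example, let $Y$ be a test score, let $U$ collect verbal and quantitative ability, and let $V$ be school quality. Then $\beta_t(v)$ measures how strongly each ability raises scores on the year-$t$ test in a school of quality $v$, and $H_t$ is the grading scale. Two students may be ranked one way in one school or year and the opposite way in another. A scalar $U$ with a monotone production function excludes such reversals.

Section \ref{s2} treats large groups, Section \ref{s3} treats groups of fixed size, and Section \ref{s4} gives an estimator. All proofs are in the Appendix.

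\section{Changes-in-Changes with Multivariate Unobservables}\label{s2}

In this section the data are the laws $\Pi_{kt}$ of the within-group outcome distribution across the groups of each cell. Neither individuals nor groups need to be linked over time.

\begin{assum}\label{a1}
In a group of arm $k$ and in either period, the $U_{igt}$ are i.i.d.\ with law $\mu_k$ and independent of $V_{gt}$. In arm $N$, $V_{gt}$ is uniform on $[0,1]$. In arm $I$, its quantile function $\psi:[0,1]\to[0,1]$ is continuous, strictly increasing and the same in both periods.
\end{assum}

\begin{assum}\label{a2}
The links $H_t:\R\to\R$ are continuous and strictly increasing. The loadings are continuous and $\beta_t$ is never zero. In cells $(N,0)$, $(N,1)$ and $(I,0)$, the (lower) median outcome of a group is strictly increasing in $V_{gt}$. One of two specifications is maintained:
\begin{itemize}
\item[(K)] The links are known, and each $\mu_k$ has a finite moment generating function near the origin.
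\item[(U)] The links are unknown, and each $\mu_k$ is a Gaussian location mixture: the law of $U^0+\xi$, where $U^0$ is bounded and $\xi$ is an independent centered Gaussian vector with nonsingular covariance. The laws of $U^0$ and $\xi$ are unknown.
\end{itemize}
\end{assum}

Assumption \ref{a1} is the stability condition of \citet{cf} with a vector $U$. Uniformity is a normalization, and the treated support $S_I=\psi([0,1])$ lies within the control support. The laws $\mu_I$ and $\mu_N$ are unrelated and need not overlap. Assumption \ref{a2} says that better schools have higher median scores.

Our target is the family $(P^*_\tau)_{\tau\in[0,1]}$, where $P^*_\tau$ is the law of $h_1(U_I,\psi(\tau))$ and $U_I\sim\mu_I$. It is the untreated outcome distribution in period 1 for the treated group of rank $\tau$. It determines the pooled counterfactual and the counterfactual quantiles of quantiles studied by \citet{cf}. A structure is \emph{admissible} if it satisfies Assumptions \ref{a1} and \ref{a2} under the maintained specification, with at most $d$ individual unobservables. Identification always refers to the class of admissible structures. The next two assumptions are imposed on the true structure only.

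For $U\sim\mu$ with finite moments, define the homogeneous polynomials
\[
c_j(b)=\E\big[\{b^\top(U-\E U)\}^j\big],\qquad b\in\C^d,\quad j\geq1.
\]
Say that $\mu$ \emph{separates directions} if any two vectors in $\C^d$ with the same values of all the $c_j$ are equal. Let $\nu_j=j(c_{j+1}-c_2c_{j-1})$, and let $D_\mu(b)$ be the determinant of the $(d+1)\times(d+1)$ matrix with rows
\[
\big(\partial_1c_j(b),\ldots,\partial_dc_j(b),\ \nu_j(b)\big),\qquad j=2,\ldots,d+2.
\]

\begin{assum}\label{a3}
Both $\mu_N$ and $\mu_I$ separate directions. Under (U), neither $D_{\mu_N}$ nor $D_{\mu_I}$ is the zero polynomial.
\end{assum}

Say that $\beta$ is \emph{algebraically rich} on a set $S$ if no nonzero homogeneous polynomial vanishes on $\beta(S)$. Say that $\lambda=(\alpha,\beta)$ is \emph{analytically rich} on $S$ if $\lambda(S)\subset\Omega=\R\times(\R^d\setminus\{0\})$ and no nonzero real analytic function on $\Omega$ vanishes on $\lambda(S)$.

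\begin{assum}\label{a4}
The loading $\beta_0$ is algebraically rich on $S_I$. Under (U), $\lambda_0$ and $\lambda_1$ are also analytically rich on $[0,1]$.
\end{assum}

Separation asks that different weightings of the traits give different outcome distributions. For instance, take independent unit-scale gamma variables with shapes $1,2,\ldots,2^{d-1}$. The cumulants of $b^\top U$ are $(j-1)!\sum_l2^{l-1}b_l^j$. Those of order $j\geq2$ determine the measure $\sum_l2^{l-1}\delta_{b_l}$, and hence $b$. In $D_\mu$, the last column is the first-order effect on the moments of bending the outcome scale by $z\mapsto z+\epsilon z^2$. The condition says that reweighting the traits cannot imitate such a bend.

For $d=2$, algebraic richness only requires that the relative reward to the two abilities varies across treated schools. For any $d$, it holds for $\beta(v)=(e^{\theta_1v},\ldots,e^{\theta_dv})$ with rationally independent $\theta_l$. Analytic richness is much stronger. It is generic in the sense of Theorem \ref{t3}, but it fails for the usual closed-form curves.

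Our first theorem concerns one cell. In it, $v$ is only a label for a group.

\begin{theorem}\label{t1}
Let $S$ be any set. Let $h(u,v)=H(\alpha(v)+\beta(v)^\top u)$ on $\R^d\times S$, and let $\tilde h$ have the same form on $\R^{\tilde d}\times S$ with $\tilde d\leq d$. Both links are continuous and strictly increasing on $\R$. Let $U\sim\mu$ and $\tilde U\sim\tilde\mu$ have finite moment generating functions near the origin, and suppose that $h(U,v)\eqd\tilde h(\tilde U,v)$ for every $v\in S$.
\begin{enumerate}
\item[(i)] Suppose that $\tilde H=H$, $\mu$ separates directions and $\beta$ is algebraically rich on $S$. Then $\tilde d=d$, and there is an invertible affine map $L$ such that $\tilde U\eqd L(U)$ and $\tilde h(L(u),v)=h(u,v)$ for all $u,v$.
\item[(ii)] Suppose that $\mu$ and $\tilde\mu$ are Gaussian location mixtures, $\tilde\beta$ is never zero, $D_\mu\not\equiv0$, and $\lambda$ is analytically rich on $S$. Then $H(\R)=\tilde H(\R)$ and $\tilde H^{-1}\circ H$ is affine.
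\end{enumerate}
\end{theorem}

The idea behind part (i) is that the vectors of central moments of the groups lie on a $d$-dimensional algebraic variety. Richness makes the observed vectors determine the whole variety, even if they only trace out a curve. Two models then give two parametrizations of one variety. The change of parameters is holomorphic and homogeneous of degree one, so it is linear. In part (ii), analytic continuation takes us to hypothetical groups with very small dispersion, where any curvature of $\tilde H^{-1}\circ H$ would be visible.

Theorem \ref{t1} recovers each arm in its own coordinates, and the pre-treatment period has to align them. Call $(L,\chi)$ a \emph{symmetry} if $L$ is an invertible affine map, $\chi:S_I\to[0,1]$ is continuous and strictly increasing, and
\begin{equation}\label{sym}
h_0(L(u),\chi(v))=h_0(u,v)\quad\text{for all }u\in\R^d,\ v\in S_I.
\end{equation}

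\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, the following hold.
\begin{enumerate}
\item[(i)] Given $\Pi_{N0}$, $\Pi_{N1}$ and $\Pi_{I0}$, the sharp identified set for $(P^*_\tau)$ consists of the families
\[
\tau\mapsto\text{law of }h_1\big(L(U_I),\chi(\psi(\tau))\big),
\]
where $(L,\chi)$ ranges over the symmetries.
\item[(ii)] Suppose that the identity is the only symmetry, or that $V_{gt}$ is maintained to have the same law in both arms. Then $(h_0,h_1,\mu_N,\mu_I,\psi)$ is identified up to a common affine change of $u$, and $(P^*_\tau)$ is point identified.
\item[(iii)] In case (ii), maintain also that $Y^I_{ig1}=h^I(U_{ig1},V_{g1})$, where $h^I$ has the form \eqref{model} and satisfies Assumption \ref{a2} in cell $(I,1)$. Under (U), let its true loadings be analytically rich on $S_I$. Then adding $\Pi_{I1}$ identifies the joint law of $(Y^I_{ig1},Y^N_{ig1})$ in the treated group of each rank.
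\end{enumerate}
\end{theorem}

The counterfactual is thus built in three steps. The control groups reveal how traits are rewarded in each period. The treated groups in period 0 reveal their own joint distribution of traits and their position on the quality scale. These two pieces are then combined in period 1. Part (iii) gives the share of students who gain from treatment, or any other feature of the distribution of individual effects. Treatment may reorder the students of a school, although it is assumed to preserve the ranking of schools.

\begin{remark}
The number $d$ need not be known if Assumptions \ref{a3} and \ref{a4} are maintained for all structures. Apply Theorem \ref{t1} with the structure of larger dimension in the role of the truth.
\end{remark}

\subsection{Genericity}

\begin{theorem}\label{t3}
Fix $d\geq2$.
\begin{enumerate}
\item[(i)] There is a nonzero polynomial in the central moments of order at most $2d+1$ such that every law $\mu$ at which it is nonzero separates directions and has $D_\mu\not\equiv0$.
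\item[(ii)] Let $\lambda_t(v)=\bar\lambda_t(v)+\epsilon\int_0^vW_t(s)\,ds$, where $\bar\lambda_t$ is any $C^2$ path, $\epsilon>0$, and $W_t$ is a standard Brownian motion in $\R^{d+1}$. Almost surely on the event that $\beta_0$ and $\beta_1$ have no zeros, Assumption \ref{a4} holds and the identity is the only symmetry.
\end{enumerate}
\end{theorem}

By part (i), Assumption \ref{a3} holds almost surely under any prior in which each finite set of moments has a joint density. An example is the random density $1+\sum_\gamma\epsilon_\gamma\zeta_\gamma p_\gamma$ on $[0,1]^d$. Here the $p_\gamma$ are the nonconstant Legendre polynomials, the $\zeta_\gamma$ are independent and uniform on $[-1,1]$, and the $\epsilon_\gamma>0$ are small enough to keep the density positive. Under (U), convolve it with a Gaussian law. For such laws the median of $b^\top U$ is locally Lipschitz in $b\neq0$. The ranking condition in Assumption \ref{a2} is therefore compatible with part (ii): it holds whenever $\alpha_t$ rises steeply enough.

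\subsection{The Role of the Assumptions}

Asymmetry and richness cannot simply be dropped, and the complex vectors in the definition of separation matter.

\begin{theorem}\label{t4}
In parts (i) and (ii), let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(i)] If $\mu_N$ is standard normal and $\E U_I\neq0$, then no $P^*_\tau$ is identified.
\item[(ii)] Under (K), let $\mu_I$ have a density bounded away from zero on some ball. If a homogeneous polynomial vanishes on $\beta_0(S_I)$ but not at $\beta_1(\psi(\tau))$, then $P^*_\tau$ is not identified.
\item[(iii)] Theorem \ref{t1}(i) is false for $d=3$ if separation is required only of real vectors.
\end{enumerate}
\end{theorem}

\section{Groups of Fixed Size}\label{s3}

A classroom is too small to reveal its own outcome distribution. We now show that, generically, it does not have to. Let $U_1,U_2,U_3$ be independent draws from $\mu$, and put
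\[
q_j(b)=\E\big[\{b^\top(U_1+U_2-2U_3)\}^j\big],\qquad j\geq2.
\]
The contrast removes the group intercept.

\begin{assum}\label{a5}
There is an integer $r_0\geq1$ such that every homogeneous polynomial in $b$ of degree at least $r_0$ is a linear combination of products of at most $2d+1$ of the $q_j$.
\end{assum}

\begin{theorem}\label{t5}
Let $n=12d+10$.
\begin{enumerate}
\item[(i)] Let $Y_i=H(\alpha+\beta^\top U_i)$, where $H$ is continuous and strictly increasing, $(\alpha,\beta)$ is a bounded random vector, and the $U_i$ are i.i.d.\ with law $\mu$ and independent of $(\alpha,\beta)$. Let $\mu$ satisfy Assumption \ref{a5} and have a finite moment generating function near the origin. Let $\Pi$ be the law of the within-group distribution. If a probability measure $\tilde\Pi$ on distributions satisfies $\int P^{\otimes n}\,d\tilde\Pi=\int P^{\otimes n}\,d\Pi$, then $\tilde\Pi=\Pi$.
\item[(ii)] Assumption \ref{a5} holds outside the zero sets of countably many nonzero polynomials, each involving finitely many central moments of $\mu$.
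\end{enumerate}
Consequently, if $\mu_N$ and $\mu_I$ satisfy Assumption \ref{a5}, Theorem \ref{t2} holds with each $\Pi_{kt}$ replaced by the joint law of $n$ members of a group.
\end{theorem}

The competitor $\tilde\Pi$ is unrestricted: it may have any number of group unobservables and any pattern of sorting. Part (ii) holds almost surely under the priors described after Theorem \ref{t3}. We have not tried to optimize the constant in $12d+10$.

\subsection{Comparison with Other Changes-in-Changes Models}\label{s.cic}

Table \ref{tab} summarizes the differences. \citet{cf} match groups in order to control for $V$. We use the differences between groups as the identifying variation. \citet{tgr} need the outcome to reveal the whole vector of unobservables, whereas our outcome reveals one projection of it. \citet{ishimaru} obtains repeated measurements from an individual panel and uses completeness as in \citet{hs}; our individuals are seen once. \citet{bdp} also find that heterogeneity removes symmetries of counterfactual maps, but their heterogeneity comes from observed covariates and their maps are invertible. Using common factors to link potential outcomes, as in Theorem \ref{t2}(iii), follows \citet{chh}, who have several measurements on each person.

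\begin{table}[ht]
\centering
\caption{Comparison with Other CIC Models}\label{tab}
\small
\begin{tabular}{lcccc}
\hline\hline
&$\dim U$&Outcomes&Production function&Groups\\
\hline
\citet{ai}&1&1&Monotone&Two, large\\
\citet{cf}&1&1&Monotone&Many, large\\
\citet{tgr}&$d$&$d$&Cyclical monotonicity&Two, large\\
This paper (generic case)&$d$&1&Index&Many, fixed size\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with Tomography and Mixture Models}\label{s.tomo}

With observed loadings and a known link, \eqref{model} is a random coefficient regression \citep{bh,hkm}. Algebraic richness is then the condition in the sharp Cram\'er--Wold theorem of \citet{cfr}, and Theorem \ref{t4}(ii) uses the standard construction for its necessity. The idea of recovering unknown viewing angles from the moments of projections is due to \citet{gon} and \citet{bb}. See also \citet{pan} for uniformly random rotations. In those problems the views have a known scale. Theorem \ref{t1} allows any dimension, unknown lengths and offsets, directions confined to a curve and, in part (ii), an unknown link.

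The dimension count in Theorem \ref{t3}(i) is of the kind used in phase retrieval \citep{bce}. The proof of Theorem \ref{t5} borrows the flat extension idea of \citet{cuf}. Identification of mixing measures from finitely many exchangeable draws is studied by \citet{vs} for finite mixtures, and more recently by \citet{newman}.

\section{Implementation}\label{s4}

Draw $n=12d+10$ individuals from each group, and suppose that groups are independent within each cell. Let $\hat K_{kt}$ be the empirical law of these $n$-vectors, and let $K_{kt}(\theta)$ be the law implied by a structure $\theta$. Let $\Theta$ be a set of admissible structures with $d$ unobservables that contains the truth. Suppose it is compact under weak convergence of the $\mu_k$ and locally uniform convergence of $H_t$, $\lambda_t$ and $\psi$. Let $\hat\theta$ minimize
\[
\sum_{(k,t)\neq(I,1)}d_{BL}\big(\hat K_{kt},K_{kt}(\theta)\big)
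\]
over $\Theta$, where $d_{BL}$ is the bounded Lipschitz distance. The candidates in $\Theta$ need not be generic.

\begin{theorem}\label{t6}
Let the conditions of Theorem \ref{t2}(ii) hold, with any maintained equality of the laws of $V_{gt}$ imposed on $\Theta$. Let $\mu_N$ and $\mu_I$ satisfy Assumption \ref{a5}. As the number of groups in each arm tends to infinity, $\sup_\tau d_{BL}(P^*_\tau(\hat\theta),P^*_\tau)\to0$ almost surely.
\end{theorem}

Identification rests on higher moments and on extrapolation across directions, so convergence may be slow. Rates, inference and efficient computation remain open.

\appendix
\section*{Appendix}
\setcounter{equation}{0}\renewcommand\theequation{A.\arabic{equation}}

A tilde marks objects of the competing structure. In polynomials on moment space, the coordinate for the $j$th moment has weight $j$. Both richness conditions extend to complex-valued functions, by taking real and imaginary parts.

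\begin{proof}[Proof of Theorem \ref{t1}(i)]
The two indices have the same law, so their means agree and
\begin{equation}\label{mom}
c_j(\beta(v))=\tilde c_j(\tilde\beta(v))\quad\text{for all }j\text{ and all }v\in S.
\end{equation}

\emph{Step 1: the moment variety.} By Hilbert's basis theorem, finitely many of the polynomials $c_j(b)-c_j(b')$ generate the ideal of all of them. Hence $c=(c_2,\ldots,c_J)$ is injective on $\C^d$ for some $J$. In particular, $c(b)\neq0$ for $b\neq0$. Homogeneity and compactness of the unit sphere give $\max_j|c_j(b)|^{1/j}\geq\epsilon|b|$ for some $\epsilon>0$. So $c$ is proper, $X=c(\C^d)$ is closed, and $c^{-1}:X\to\C^d$ is continuous. By Chevalley's theorem $X$ is constructible, and a constructible set that is closed in the Euclidean topology is algebraic. Thus $X$ is an irreducible variety, and it has dimension $d$ because $c$ is injective.

\emph{Step 2: both models have the same variety.} Let $\tilde X$ be the Zariski closure of the image of $\tilde c=(\tilde c_2,\ldots,\tilde c_J)$ on $\C^{\tilde d}$. It is irreducible, has dimension at most $\tilde d$, and is cut out by weighted homogeneous polynomials. If $F$ is one of these, then $F\circ c$ is homogeneous and vanishes on $\beta(S)$ by \eqref{mom}. Richness gives $F\circ c\equiv0$. Hence $X\subset\tilde X$, and comparing dimensions gives $\tilde d=d$ and $X=\tilde X$.

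\emph{Step 3: the change of parameters is linear.} The map $\Phi=c^{-1}\circ\tilde c:\C^d\to\C^d$ is now well defined and continuous. By injectivity of $c$, it satisfies $\Phi(zb)=z\Phi(b)$ for $z\in\C$. Its graph $\{(b,b'):\tilde c(b)=c(b')\}$ is algebraic and projects bijectively onto $\C^d$, so it has dimension $d$. Each coordinate $\Phi_l$ therefore satisfies $Q(b,\Phi_l(b))=0$ for some squarefree polynomial $Q$ of positive degree in its last argument. Away from the zeros of the leading coefficient and the discriminant of $Q$, the roots are distinct and locally holomorphic. The continuous function $\Phi_l$ is thus holomorphic there, and it is entire by Riemann's extension theorem. An entire map that is homogeneous of degree one is linear. Write $\Phi(b)=Ab$.

\emph{Step 4: conclusion.} By \eqref{mom}, $\beta=A\tilde\beta$ on $S$. Richness implies that $\beta(S)$ contains a basis of $\R^d$. So $A$ is invertible, and it is real because $A^{-1}$ maps that basis to real vectors. For every $j$, the homogeneous polynomial $c_j(b)-\tilde c_j(A^{-1}b)$ vanishes on $\beta(S)$, hence identically. Thus $\tilde U-\E\tilde U$ and $A^\top(U-\E U)$ have the same moments, and so the same law. Put $L(u)=A^\top(u-\E U)+\E\tilde U$. Equality of the means of the indices gives $\tilde\alpha+\tilde\beta^\top L(u)=\alpha+\beta^\top u$.
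\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
Absorbing the mean of $U$ into $\alpha$ preserves analytic richness, so assume $\E U=0$.

\emph{Step 1: regularity.} Fix one $v$, and let $Z$ and $\tilde Z$ be the two indices. Both have positive smooth densities on $\R$. Hence $H(\R)$ and $\tilde H(\R)$ both equal the interior of the support of the outcome. The map $T=\tilde H^{-1}\circ H$ is increasing and satisfies $T(Z)\eqd\tilde Z$. It is therefore the quantile-quantile map between the two laws, so it is smooth with $T'>0$. We have $\Pr(\pm Z>z)\geq e^{-C(1+z^2)}$ for $z\geq0$, and $\E e^{|T(Z)|}<\infty$. Markov's inequality then gives $|T(z)|\leq C'(1+z^2)$.

Write $U=U^0+\xi$ and $\sigma^2=b^\top\operatorname{Var}(\xi)b$. For $(a,b)\in\Omega$,
\[
\E\big[T(a+b^\top U)^j\big]=\int T(z)^j\,\E\Big[(2\pi\sigma^2)^{-1/2}e^{-(z-a-b^\top U^0)^2/(2\sigma^2)}\Big]dz .
\]
On a small complex neighborhood of any point of $\Omega$, the integrand is holomorphic in $(a,b)$ and dominated by a Gaussian function of $z$. So the central moments $\gamma_j(a,b)$ of $T(a+b^\top U)$ are real analytic on $\Omega$.

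\emph{Step 2: analytic continuation.} In the rest of this proof, $c$, $\tilde c$, $\gamma$ and $\nu$ denote the vectors with coordinates $j=2,\ldots,d+2$. The $d+1$ coordinates of $\tilde c$ are polynomials in at most $d$ variables. Their ideal of relations is therefore nonzero. It is also prime and graded, so it contains an irreducible weighted homogeneous polynomial $F$. Since $\gamma(\lambda(v))=\tilde c(\tilde\beta(v))$, the function $F\circ\gamma$ vanishes on $\lambda(S)$. By analytic richness it vanishes on $\Omega$.

\emph{Step 3: small dispersion.} Fix $(a,b)\in\Omega$ and put $\rho=T''(a)/(2T'(a))$. Smoothness and quadratic growth bound the second-order Taylor remainder of $T$ at $a$ by $C_a|z|^3$ for every real increment $z$. Hence, as $\epsilon\downarrow0$,
\[
\frac{T(a+\epsilon b^\top U)-T(a)}{\epsilon T'(a)}=b^\top U+\epsilon\rho\,(b^\top U)^2+O(\epsilon^2)
\]
in every $L^p$ with $p<\infty$. Taking central moments,
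\[
\frac{\gamma_j(a,\epsilon b)}{(\epsilon T'(a))^j}=c_j(b)+\epsilon\rho\,\nu_j(b)+O(\epsilon^2).
\]
By weighted homogeneity, $F$ vanishes at the vector of left sides. Therefore $F(c(b))=0$ and $\rho\,\nabla F(c(b))^\top\nu(b)=0$. These hold for all real $b\neq0$, so they are polynomial identities. Differentiating the first gives $\nabla F(c(b))^\top\partial_lc(b)=0$ for each $l$.

Suppose $\rho\neq0$ for some $a$. Then $\nabla F(c(b))$ annihilates every column of the matrix defining $D_\mu(b)$. Since $D_\mu\not\equiv0$, we get $\nabla F\circ c\equiv0$. But $D_\mu\not\equiv0$ also implies that the Jacobian of $c$ has generic rank $d$. So the image of $c$ is Zariski dense in the irreducible hypersurface $\{F=0\}$. Then $F$ divides all its partial derivatives, which is impossible for a nonconstant polynomial. Hence $T''\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take any admissible structure that generates the same data.

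\emph{Step 1: ranks.} In each untreated cell, the rank of a group's $V_{gt}$ almost surely equals the rank of its median. So $\Pi_{kt}$ determines the within-group distribution at almost every rank $\tau$, and by weak continuity at every rank. The two structures therefore have the same within-group distribution at each rank in each of the three cells.

\emph{Step 2: links.} Under (U), Theorem \ref{t1}(ii) in cell $(N,t)$ shows that $\tilde H_t^{-1}\circ H_t$ is affine and increasing. Absorbing this map into $\tilde\lambda_t$ leaves $\tilde h_t$ unchanged. So under either specification we may assume $\tilde H_t=H_t$.

\emph{Step 3: controls.} Apply Theorem \ref{t1}(i) in cell $(N,0)$. After one affine change of $\tilde U$, made in both arms and both periods, we have $\tilde\mu_N=\mu_N$ and $\tilde h_0=h_0$. This change alters no outcome. In cell $(N,1)$, the central moments of the two indices agree, so $\tilde\beta_1=\beta_1$ by separation. Their means agree, so $\tilde\alpha_1=\alpha_1$. Thus $\tilde h_1=h_1$.

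\emph{Step 4: the treated.} In cell $(I,0)$ we now have $h_0(U_I,\psi(\tau))\eqd h_0(\tilde U_I,\tilde\psi(\tau))$ for every $\tau$. Theorem \ref{t1}(i) gives an invertible affine $L$ with $\tilde U_I\eqd L(U_I)$, such that \eqref{sym} holds with $\chi=\tilde\psi\circ\psi^{-1}$. The competitor's counterfactual is then the family displayed in (i). Conversely, given a symmetry, replace $U_I$ by $L(U_I)$ and $\psi$ by $\chi\circ\psi$. The result is admissible and generates the same data. This proves (i).

In case (ii), $\chi$ is the identity. Then \eqref{sym} gives $\beta_0(v)^\top(L(u)-u)=0$ on $S_I$. As $\beta_0(S_I)$ spans $\R^d$, $L$ is the identity too. This proves (ii).

For (iii), we already have $\tilde\mu_I=\mu_I$, $\tilde\psi=\psi$ and $\tilde h_1=h_1$. Apply Steps 1 and 2, and the separation argument of Step 3, to cell $(I,1)$. They give $\tilde h^I=h^I$ on $\R^d\times S_I$. Both structures therefore imply the same law for $(h^I(U_I,\psi(\tau)),h_1(U_I,\psi(\tau)))$.
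\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Part (i).} Let $\mathcal C$ be the complex vector space of all tuples $(c_2,\ldots,c_{2d+1})$ of homogeneous polynomials of the indicated degrees. Suppose that a tuple takes the same value at two points $b\neq b'$.

First let $b$ and $b'$ be linearly independent. Each of the $2d$ equations $c_j(b)=c_j(b')$ is a nontrivial linear condition on $c_j$. The pair $(b,b')$ matters only up to a common scalar, so it ranges over a variety of dimension $2d-1$. The tuples arising in this way form a constructible set of dimension at most $\dim\mathcal C-1$.

Otherwise, after exchanging the points if necessary, $b\neq0$ and $b'=zb$ with $z\neq1$. Then $(1-z^j)c_j(b)=0$ for all $j$. For each $l=1,\ldots,d$, at least one of $z^{2l}$ and $z^{2l+1}$ differs from 1. So $d$ of the polynomials have a common zero in a projective space of dimension $d-1$. This again confines the tuple to a set of dimension at most $\dim\mathcal C-1$.

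Some nonzero polynomial on $\mathcal C$ vanishes on both sets. Its real or imaginary part is a nonzero polynomial on real tuples.

Next, $D_\mu$ involves moments of order at most $d+3\leq2d+1$. The polynomial $c_{d+3}$ enters only the last entry of the last row. The cofactor of that entry is the Jacobian determinant of $(c_2,\ldots,c_{d+1})$, which is nonzero for the choice $c_j=b_{j-1}^j$. So some coefficient of $D_\mu$ is a nonzero polynomial in the moments. The product of the two polynomials has the required property.

\emph{Part (ii), richness.} We show that $\lambda=\lambda_t$ is analytically rich on every nondegenerate interval $J$. This implies algebraic richness of $\beta_t$ on $J$. By L\'evy's theorem, almost surely the dyadic quadratic covariation of $W=W_t$ on every dyadic interval is its length times the identity matrix. On this event, for every continuous $g$ and every dyadic interval,
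\begin{equation}\label{qv}
\sum_l\big\{g(v_l)^\top(W(v_{l+1})-W(v_l))\big\}^2\longrightarrow\int|g|^2
\end{equation}
along the dyadic partitions.

Suppose that a nonzero analytic $G$ vanishes on $\lambda(J)$. Since $\Omega$ is connected, not all derivatives of $G$ vanish there. Replacing $G$ by one of its derivatives, we may assume that $G\circ\lambda=0$ on $J$ while $g=\nabla G\circ\lambda$ is not identically zero on $J$. The function $g$ is $C^1$ and $g^\top\lambda'=0$. Hence, uniformly on compact subintervals,
\[
g(v)^\top\{\lambda'(v+s)-\lambda'(v)\}=-\{g(v+s)-g(v)\}^\top\lambda'(v+s)=O(s).
\]
Since $\bar\lambda_t$ is $C^2$, also $g(v)^\top\{W(v+s)-W(v)\}=O(s)$. The sums in \eqref{qv} then tend to zero on every dyadic subinterval of $J$. This forces $g=0$ on $J$, a contradiction.

\emph{Part (ii), symmetries.} A symmetry gives a matrix $M$ with $\lambda_0(v)=M\lambda_0(\chi(v))$ on $S_I$. If $\chi$ is not the identity, there is an open interval $J\subset S_I$ with rational endpoints such that $\chi(J)\cap J=\emptyset$. Fix an interval $J$ with rational endpoints and distinct points $v_1,\ldots,v_m\in J$, where $dm>(d+1)^2$. Given the path outside $J$, the set
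\[
\big\{(M\lambda_0(w_1),\ldots,M\lambda_0(w_m)):M\in\R^{(d+1)\times(d+1)},\ w_l\notin J\big\}
\]
is a locally Lipschitz image of a subset of $\R^{(d+1)^2+m}$. It is therefore null in $\R^{(d+1)m}$.

Choose smooth bumps $e_l$ with disjoint supports in $J$ and $e_l(v_l)\neq0$. They are orthogonal elements of the Cameron--Martin space of integrated Brownian motion. So $\lambda_0$ is the sum of $\sum_l\zeta_le_l$ and an independent process, where the $\zeta_l$ are independent nondegenerate Gaussian vectors. Conditional on that process, the path outside $J$ is fixed and $(\lambda_0(v_l))_{l\leq m}$ has a density. This vector almost surely avoids the null set. There are countably many $J$, so almost surely every symmetry has $\chi$ equal to the identity. Then $L$ is the identity, as in the proof of Theorem \ref{t2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
\emph{Part (i).} Replace $\beta_1$ by $R\beta_1$ for an orthogonal matrix $R$. The data are unchanged. The mean of the counterfactual index changes by $(R\beta_1-\beta_1)^\top\E U_I$, which is nonzero at $\psi(\tau)$ for a suitable $R$.

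\emph{Part (ii).} Let $Q$ be the polynomial, which has positive degree, and let $\rho$ be a smooth probability density supported in the ball. Add $\epsilon Q(\partial)\rho$ to the density of $\mu_I$. For small $\epsilon>0$, the result is a probability density. Its characteristic function changes at $sb$ by $\epsilon Q(-isb)\hat\rho(sb)$. The law of $b^\top U_I$ thus changes exactly when $Q(b)\neq0$.

\emph{Part (iii).} Write $b=(x,z)\in\R\times\C=\R^3$ and $w=x^2+i|z|^2$. Define the real polynomial
\[
Q(b)=x^3+|b|^2\operatorname{Re}(zw)+|b|^4\operatorname{Im}(zw),
\]
and define $\tilde Q$ in the same way with $\bar w$ in place of $w$. Let $\rho_0$ be the uniform density on the ball of radius 2, and let $\rho$ be a smooth radial density supported in the unit ball. For small $\epsilon>0$, let $U$ and $\tilde U$ have densities $\rho_0+\epsilon Q(\partial)\rho$ and $\rho_0+\epsilon\tilde Q(\partial)\rho$. Both have mean zero.

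The real part of the characteristic function of $b^\top U$ determines $|b|$. The imaginary part then determines the three terms of $Q(b)$, which have degrees $3$, $5$ and $7$. These give $x$, $w$ and $z$ in turn. So the law of $U$ separates real directions. Now let $\Phi(x,z)=(x,zw/\bar w)$ for $b\neq0$. This map preserves $x$ and $|z|$, and the three terms of $\tilde Q(\Phi(b))$ equal those of $Q(b)$. Hence $b^\top U\eqd\Phi(b)^\top\tilde U$.

Take $S=\R^3\setminus\{0\}$, $\beta(b)=b$ and $\tilde\beta=\Phi$, with zero intercepts. The conclusion of Theorem \ref{t1}(i) would make $\Phi$ linear. But $\Phi(1,0)=(1,0)$, $\Phi(0,1)=(0,-1)$ and $\Phi(1,1)=(1,i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
\emph{Part (i).} The marginal law of $Y_1$ is concentrated on $H(\R)$, and hence so is $\tilde\Pi$-almost every $P$. Applying $H^{-1}$, we may assume that $H$ is the identity. Then $\E e^{\epsilon|Y_1|}<\infty$ for some $\epsilon>0$. So both $\Pi$ and $\tilde\Pi$ are concentrated on the Borel set $\mathcal P_\epsilon=\{P:\int e^{\epsilon|y|}dP<\infty\}$.

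A \emph{functional of order $s$} is a map $\varphi(P)=\int f\,dP^{\otimes s}$, where $f$ is a real polynomial. Functionals of order $s$ form a vector space containing those of lower order, and orders add under multiplication. By H\"older's inequality, all functionals are integrable under $\Pi$ and $\tilde\Pi$. Those of order $n$ have the same integral under both. Let $\varphi^*(a,b)$ be the value of $\varphi$ at the law of $a+b^\top U$, which is a polynomial in $(a,b)$. Integrating $\varphi^2$ shows that
\begin{equation}\label{flat}
\text{if $\varphi$ has order $6d+5$ and $\varphi^*\equiv0$, then $\varphi=0$ $\tilde\Pi$-almost surely.}
\end{equation}

Let $\mathcal I$ be the ideal spanned by the monomials in $(a,b)$ whose degree in $b$ is at least $r_0$. We claim that each element of $\mathcal I$ equals $\varphi^*$ for some $\varphi$ of order $6d+4$. Each $q_j$ comes from the polynomial $(y_1+y_2-2y_3)^j$, and so from a functional of order 3. By Assumption \ref{a5}, each homogeneous $p(b)$ of degree at least $r_0$ comes from a functional of order $6d+3$. The functional $M_j(P)=\int y^jdP$ has order 1, and $M_j^*$ equals $a^j$ plus terms of lower degree in $a$. Thus $a^jp(b)-M_j^*p(b)$ lies in $\mathcal I$ and has lower degree in $a$. Induction on $j$ proves the claim.

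Let $\omega(P)=\int(y_1-y_2)^{2r_0}dP^{\otimes2}$, so that $\omega^*\in\mathcal I$. We show by induction on $l$ that each product $\omega M_{j_1}\cdots M_{j_l}$ agrees, almost surely under both measures, with a single functional $\varphi$ of order $6d+4$ that has $\varphi^*\in\mathcal I$. This is clear for $l=0$. Given such a $\varphi$, the product $\varphi M_j$ has order $6d+5$ and $(\varphi M_j)^*\in\mathcal I$. By the claim, $(\varphi M_j)^*=\varphi_1^*$ for some $\varphi_1$ of order $6d+4$. Then $\varphi M_j=\varphi_1$ holds $\Pi$-almost surely by definition, and $\tilde\Pi$-almost surely by \eqref{flat}. This completes the induction.

It follows that $(M_1,M_2,\ldots)$ has the same joint moments under the finite measures $\omega\Pi$ and $\omega\tilde\Pi$. Under the first, each $M_j$ is bounded, so the two joint laws coincide. The map $P\mapsto(M_j(P))_j$ is a Borel injection on $\mathcal P_\epsilon$. By the Lusin--Souslin theorem, $\omega\Pi=\omega\tilde\Pi$. Since $\omega$ vanishes only at point masses, $\Pi$ and $\tilde\Pi$ agree off the set of point masses. Equality of the marginal laws of $Y_1$ makes them agree on that set as well.

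\emph{Part (ii).} We have $q_j=(2+(-2)^j)c_j+(\text{a polynomial in }c_2,\ldots,c_{j-1})$, and $2+(-2)^j\neq0$ for $j\geq2$. So $(c_2,\ldots,c_r)\mapsto(q_2,\ldots,q_r)$ is a polynomial bijection on tuples of homogeneous polynomials. For fixed $r$, the spanning property in degree $r$ says that a matrix with entries polynomial in the coefficients of the $q_j$ has a nonzero minor of maximal size. It therefore suffices to exhibit one sequence of homogeneous polynomials $q_j$, not necessarily coming from a distribution, with the spanning property in all large degrees.

Color the residues modulo $m$ independently and uniformly with the colors $0,1,\ldots,d$. Each residue is the sum of at least $(m-2)/2$ disjoint pairs of distinct residues. So the probability that some residue fails to be a sum of two residues of some given color is at most
\[
(d+1)\,m\,\big(1-(d+1)^{-2}\big)^{(m-2)/2},
\]
which is below one for large $m$. Fix a coloring with no such failure. Let $A_l$ be the set of integers $j\geq2$ whose residue has color $l$. With $C=m+3$, every integer at least $C$ lies in $A_l+A_l$, for each $l$.

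Put $q_j=b_l^j$ for $j\in A_l$ and $l\geq1$. For each $l\in\{1,\ldots,d\}$ and $\gamma\in\{0,\ldots,C-1\}^d$, choose a different integer $j(l,\gamma)\in A_0$ that is at least $dC$, and put
\[
q_{j(l,\gamma)}=b^\gamma\, b_l^{\,j(l,\gamma)-|\gamma|}.
\]
Set the remaining $q_j$ to zero. Let $j^*$ be the largest integer chosen, and let $r_0=d(j^*+C)$.

Take a monomial $b^e$ of degree at least $r_0$. Some exponent $e_l$ is at least $j^*+C$. Let $\gamma$ keep those exponents in $e$ that are below $C$ and set the others to zero. Every exponent of $b^e/q_{j(l,\gamma)}$ is either zero or at least $C$. This quotient is therefore a product of at most $2d$ of the $q_j$. So $b^e$ is a product of at most $2d+1$ of them, which proves (ii).

The last statement of the theorem follows by applying part (i) in each cell. The loadings are bounded because they are continuous on a compact interval.
\end{proof}

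\begin{proof}[Proof of Theorem \ref{t6}]
By the extended continuous mapping theorem, $K_{kt}(\theta)$ is weakly continuous in $\theta$, and $P^*_\tau(\theta)$ is weakly continuous in $(\theta,\tau)$. Almost surely, each $\hat K_{kt}$ converges weakly to its true value. On this event the criterion at the truth tends to zero, and hence so does the criterion at $\hat\theta$. Every limit point of $\hat\theta$ in the compact set $\Theta$ therefore generates the true laws of $n$-vectors. By Theorems \ref{t5} and \ref{t2}(ii), it has the true counterfactual. Uniform continuity on $\Theta\times[0,1]$ gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Athey and Imbens(2006)]{ai} Athey, S. and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.
\bibitem[Balan et al.(2006)]{bce} Balan, R., P. Casazza, and D. Edidin (2006). On signal reconstruction without phase. \emph{Applied and Computational Harmonic Analysis} 20, 345--356.
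\bibitem[Basu and Bresler(2000)]{bb} Basu, S. and Y. Bresler (2000). Uniqueness of tomography with unknown view angles. \emph{IEEE Transactions on Image Processing} 9, 1094--1106.
\bibitem[Beran and Hall(1992)]{bh} Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Annals of Statistics} 20, 1970--1984.
\bibitem[Bonhomme and Sauder(2011)]{bs} Bonhomme, S. and U. Sauder (2011). Recovering distributions in difference-in-differences models: A comparison of selective and comprehensive schooling. \emph{Review of Economics and Statistics} 93, 479--494.
\bibitem[Braun et al.(2026)]{bdp} Braun, M., A. Daoud, and J. M. Pe\~na (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.
\bibitem[Carneiro et al.(2003)]{chh} Carneiro, P., K. T. Hansen, and J. J. Heckman (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. \emph{International Economic Review} 44, 361--422.
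\bibitem[Chen and Feng(2026)]{cf} Chen, S. and J. Feng (2026). Group-heterogeneous changes-in-changes and distributional synthetic controls. arXiv:2307.15313, version of February 2026.
\bibitem[Cuesta-Albertos et al.(2007)]{cfr} Cuesta-Albertos, J. A., R. Fraiman, and T. Ransford (2007). A sharp form of the Cram\'er--Wold theorem. \emph{Journal of Theoretical Probability} 20, 201--209.
\bibitem[Curto and Fialkow(1996)]{cuf} Curto, R. E. and L. A. Fialkow (1996). Solution of the truncated complex moment problem for flat data. \emph{Memoirs of the American Mathematical Society} 119(568).
\bibitem[Goncharov(1988)]{gon} Goncharov, A. B. (1988). Methods of integral geometry and recovering a function with compact support from its projections in unknown directions. \emph{Acta Applicandae Mathematicae} 11, 213--222.
\bibitem[Hoderlein et al.(2010)]{hkm} Hoderlein, S., J. Klemel\"a, and E. Mammen (2010). Analyzing the random coefficient model nonparametrically. \emph{Econometric Theory} 26, 804--837.
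\bibitem[Hu and Schennach(2008)]{hs} Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\bibitem[Ishimaru(2026)]{ishimaru} Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\bibitem[Newman(2026)]{newman} Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.
\bibitem[Panaretos(2009)]{pan} Panaretos, V. M. (2009). On random tomography with unobservable projection angles. \emph{Annals of Statistics} 37, 3272--3306.
\bibitem[Torous et al.(2024)]{tgr} Torous, W., F. Gunsilius, and P. Rigollet (2024). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. \emph{Journal of Causal Inference} 12. arXiv:2108.05858.
\bibitem[Vandermeulen and Scott(2019)]{vs} Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--2733.
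\end{thebibliography}

\end{document}
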